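# Sharp Width for Optimal Generalization of Gradient Descent Methods with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wang, Lei, Ying and Zhou proved that deep ReLU networks trained by gradient descent (GD) or stochastic gradient descent (SGD) reach the minimax excess risk $N^{-2\beta}$, where $N=n^{1/(2\beta+\gamma)}$, at width $\mathrm{poly}(L,d)N^{6\beta+12}$. For the same algorithms and assumptions, we reduce the width to $\widetilde O(L^6N^{2\beta+4})$, with no dependence on the input dimension $d$. For one-pass SGD we reduce the exponent further, to $\max\{2\beta,6-2\beta-2\gamma\}$. We also prove that at every fixed depth the exponent cannot be smaller than $\alpha^*=\max\{2\beta,4-2\beta\}$. This determines the critical exponent of one-pass SGD when $\gamma=1$ or $2\beta+\gamma\ge3$, and that of GD when the label noise is small.

**Keywords:** deep ReLU networks, gradient descent methods, neural tangent kernel, minimax rates, width lower bounds

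## 1 Introduction

A sufficiently wide network trained by a gradient method behaves like a kernel method for its neural tangent kernel (NTK) [9]. For least squares with $n$ samples, source exponent $\beta$ and capacity exponent $\gamma$, kernel gradient methods attain the minimax rate [3, 11]
$$n^{-\frac{2\beta}{2\beta+\gamma}}=N^{-2\beta},\qquad N:=n^{\frac1{2\beta+\gamma}}.$$
Zhou et al. [17] transferred this rate to ReLU networks with $L$ hidden layers of polynomial width $m$.

**Motivation.** Their polynomial has high degree. At $\beta=\gamma=1$ it asks for $n^6$ neurons per layer, whereas about $n^{2/3}$ suffice for a shallow network with a smooth activation [13]. The gap could come from depth, from the kink of the ReLU, or from the analysis.

> *How wide must a deep ReLU network be for gradient methods to attain the kernel rate?*

**Main contributions.** We keep the architecture, initialization and assumptions of [17].

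- For GD and SGD, we improve the finite-width term of the risk from $m^{-1/3}$ to $m^{-1}$. The width exponent falls by a factor of three and $d$ disappears.
- One-pass SGD needs a still smaller width. At $\beta=\gamma=1$ it is $\widetilde O(L^6n^{2/3})$.
- We prove a lower bound with exponent $\alpha^*=\max\{2\beta,4-2\beta\}$ at every fixed depth. When $\gamma=1$, one-pass SGD matches it for every $\beta>0$.

| Work | Network | Method | Width, up to logarithms |
|---|---|---|---|
| [13] | shallow, smooth | GD | $\mathrm{poly}(d)N^{\max\{2\beta,3-4\beta\}}$ |
| [18] | deep, smooth | GD / SGD | $C^LdN^{2\beta+4}$ / $C^LdN^{2\beta+5}$ |
| [17] | deep, ReLU | GD | $L^{22}d^3N^7+L^{14}N^{6\beta+12}$ |
| [17] | deep, ReLU | SGD | $L^{26}d^3N^7+L^{20}N^{6\beta+12}$ |
| Corollary 4(a) | deep, ReLU | GD, SGD | $L^6N^{2\beta+4}$ |
| Corollary 4(b) | deep, ReLU | GD, noise variance $v_\rho$ | $L^6(N^{\alpha^*}+v_\rho^2N^{2\beta+4})$ |
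| Theorem 6 | deep, ReLU | one-pass SGD | $L^6N^{\max\{2\beta,6-2\beta-2\gamma\}}$ |
| Theorem 7 | deep, ReLU | any batches | exponent $\alpha^*$ is necessary |

*Table 1: Widths for the rate $N^{-2\beta}$ at a fixed confidence level.*

### 1.1 Technical Novelty

*Locating the iterates.* The analysis in [17] confines all layers to balls of one radius. We confine the last layer row by row, and the lower layers to a much smaller ball. Under symmetric initialization the lower gradients start at zero, and we show that they remain of order $\sqrt q$ while at most a fraction $q$ of the activations have changed. The resulting feedback closes at $q\approx R/\sqrt m$, where $R$ is the accumulated residual.

*Comparing with the kernel method.* The network then acts as the infinite-width kernel method with labels perturbed by about $R^2/\sqrt m$. In a single pass the label noise enters through martingales, so $R$ can be far smaller than the training time.

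*The lower bound.* The NTK has a cusp on the diagonal. A finite network reproduces it only through neurons whose activations change. We count these neurons along the nonlinear trajectory for two nearby inputs, and find too few of them below the critical width.

### 1.2 Other Related Work

One-pass SGD was studied for shallow smooth networks in [14], at exponential width, and for deep ReLU networks in [16], at width exponential in $L$.

Several of our tools are borrowed. Estimates for layer products on sparse vectors come from [1, 19], row-wise confinement from [8], and layerwise propagation of angles from [2, 6]. The vanishing of the lower gradients and the almost-convexity argument of Lemma 11 are from [17]. Our treatment of kernel one-pass SGD follows [7, 10, 12].

## 2 Problem Formulation

Let $(x_i,y_i)_{i=0}^{n-1}$ be i.i.d. from a distribution $\rho$ on $\mathbb S^{d-1}\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. The excess risk is $\mathcal E(f)=\frac12\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2(\rho_X)$ norm. Put $v_\rho=\mathbb E(y-f_\rho(x))^2$. An unmarked norm is Euclidean or Frobenius.

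Let $L\ge2$, let $m$ be even, and put $c_m=\sqrt{2/m}$ and $\sigma(z)=\max\{z,0\}$. The network is
$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}\in\mathbb R^m,\qquad h^\ell=c_m\sigma(z^\ell),\qquad f_W(x)=a^\top h^L .$$
With the masks $D^\ell=\mathrm{diag}(\mathbb 1\{z^\ell_r\ge0\})$, its gradients are
$$\nabla_\ell f_W(x)=D^\ell u^\ell(h^{\ell-1})^\top,\qquad u^L=c_ma,\qquad u^\ell=c_m(W^{\ell+1})^\top D^{\ell+1}u^{\ell+1}.$$

A subscript $0$ refers to initialization, and $\Delta W=W-W_0$. The entries of $W_0$ are independent standard Gaussians, except that rows $r$ and $r+m/2$ of $W_0^L$ coincide. We call these indices *twins*. The output weights are not trained and satisfy $a_r=-a_{r+m/2}\in\{\pm1\}$. Consequently
$$a^\top D_0^L(x)W_0^L=0. \tag{1}$$
Thus $f_{W_0}=0$, and only the last block of $\Phi(x):=\nabla f_{W_0}(x)$ is nonzero.

Let $K^m(x,x')=\langle\Phi(x),\Phi(x')\rangle$. By the arc-cosine formulas [5], the limiting kernel of [17] is
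$$K(x,x')=\Big(1-\frac{\theta_{L-1}}\pi\Big)\cos\theta_{L-1},\qquad \cos\theta_{\ell+1}=\frac{\sin\theta_\ell+(\pi-\theta_\ell)\cos\theta_\ell}\pi,$$
where $\theta_0$ is the angle between $x$ and $x'$. Write $\mathcal H_K$ for its RKHS, $K_x=K(x,\cdot)$, and $\mathbf L$ for its integral operator on $L^2(\rho_X)$. Note that $K(x,x)=1$.

**Definition 1 (Gradient methods).** Given $0<\eta\le1/5$ and batches $I_t$, put $f_t=f_{W_t}$, $e_{t,i}=f_t(x_i)-y_i$ and
$$W_{t+1}=W_t-\eta\operatorname*{avg}_{i\in I_t}e_{t,i}\nabla f_t(x_i),\qquad 0\le t<T.$$
*GD* uses the whole sample at each step. *SGD* uses one index drawn uniformly with replacement. *One-pass SGD* uses $I_t=\{t\}$ and $T=n$. The kernel method with the same batches is
$$g_0=0,\qquad g_{t+1}=g_t-\eta\operatorname*{avg}_{i\in I_t}(g_t(x_i)-y_i)K_{x_i}.$$

**Assumption 1 (Effective dimension).** For some $\gamma\in[0,1]$, $\operatorname{tr}(\mathbf L(\mathbf L+\lambda)^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.

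**Assumption 2 (Source condition).** For some $\beta>0$, $f_\rho=\mathbf L^\beta g$ with $\|g\|_\rho\le B$.

Assumption 1 always holds with $\gamma=1$. Throughout, $\tau=\eta T$, $\delta\in(0,1/2)$ and $\Lambda=\log(mn/\delta)$. We write $\mathbb E_{\mathcal A}$ for expectation over the SGD indices. In the upper bounds, the constants $c$, $C$ and those hidden in $\lesssim$ do not depend on $n,m,L,d,\delta$.

## 3 Main Results

### 3.1 Optimal Rates for Gradient Descent and Stochastic Gradient Descent

We split $f_T-f_\rho$ into $f_T-g_T$ and $g_T-f_\rho$, under the step size conditions
$$1\le\tau\le\frac n{36\log(16n/\delta)},\qquad\text{and for SGD also}\quad\eta(1+\log T)\le\frac1{32}. \tag{2}$$

**Proposition 1.** Assume (2) and $m\ge CL^6\Lambda^6\tau^4$. For GD and SGD, with probability at least $1-\delta/4$ over initialization and sample,
$$\mathbb E_{\mathcal A}\|f_T-g_T\|_\rho^2\lesssim L^4\Lambda^6\tau^4/m .$$

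The second term is known. We quote it in the form used in [17].

**Proposition 2** ([11, Theorem 5, Propositions 2 and 6]). Under Assumptions 1–2 and (2), with probability at least $1-\delta/4$,
$$\mathbb E_{\mathcal A}\|g_T-f_\rho\|_\rho^2\lesssim\mathcal R:=\frac{\tau^\gamma+\tau^{1-2\beta}}n\log^4\frac T\delta+\tau^{-2\beta}+\eta\log(eT),$$
where the last term is omitted for GD.

Adding the two bounds gives our first theorem.

**Theorem 3.** Under Assumptions 1–2, (2) and $m\ge CL^6\Lambda^6\tau^4$, GD and SGD satisfy, with probability at least $1-\delta$,
$$\mathbb E_{\mathcal A}\,\mathcal E(f_T)\lesssim\frac{L^4\Lambda^6\tau^4}m+\mathcal R .$$

**Corollary 4.** Suppose Assumptions 1–2 and (2) hold, $2\beta+\gamma>1$ and $\tau\asymp N$. Take $\eta\asymp1$ for GD and $\eta\asymp N^{-2\beta}$ for SGD. Then
$$\mathbb E_{\mathcal A}\,\mathcal E(f_T)\lesssim N^{-2\beta}\log^4(n/\delta)$$
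with probability at least $1-\delta$ in each of the following cases:

(a) GD or SGD, with $m\ge CL^6\Lambda^6N^{2\beta+4}$;

(b) GD, with $m\ge CL^6\Lambda^{10}\delta^{-4}(N^{\alpha^*}+v_\rho^2N^{2\beta+4})$.

### 3.2 Optimal Rates for One-Pass Stochastic Gradient Descent

In this subsection Assumptions 1–2 hold, $2\beta+\gamma>1$ and $\eta=N/n$, so that $\tau=N$. The sample size is even and large enough that $\eta(1+\log n)\le1/32$. A bar denotes the average over $n/2<t\le n$.

**Proposition 5.** The kernel iterates satisfy
$$\mathbb E\|g_t-f_\rho\|_\rho^2\lesssim(1+\eta t)^{-2\beta}+\eta\log(eN),\qquad \mathbb E\|\bar g-f_\rho\|_\rho^2\lesssim N^{-2\beta}.$$
If $\gamma=1$, the second bound also holds for $g_n$.

**Theorem 6.** If
$$m\ge CL^6\Lambda^{10}\delta^{-4}N^{\max\{2\beta,\;6-2\beta-2\gamma\}},$$
then one-pass SGD satisfies $\mathcal E(\bar f)+\mathcal E(f_{\overline W})\lesssim\delta^{-1}N^{-2\beta}$ with probability at least $1-\delta$. If $\gamma=1$, the last iterate $f_n$ satisfies the same bound.

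This rate has no logarithmic factor. The width exponent equals $\alpha^*$ when $\gamma=1$ or $2\beta+\gamma\ge3$.

### 3.3 A Lower Bound on the Width

**Theorem 7.** Fix $L,d\ge2$, $\beta,B,C_0>0$ and $\gamma\in[0,1]$. Fix $\alpha\in(2-2\beta,\alpha^*)$ if $\beta\le1$, or $\alpha\in(2,\alpha^*)$ if $\beta>1$, and let $m=2\lceil N^\alpha\rceil$.

There exist $\omega>0$ and, for all large $n$, a noiseless two-point distribution satisfying Assumptions 1–2 with $c_\gamma=2$, such that the following holds with probability tending to one over the initialization. For every sample, every $\eta\le1/5$ and every sequence of batches,
$$\mathcal E(f_t)\ge N^{-2\beta+\omega}\qquad\text{whenever }\eta t\le C_0N .$$
The same bound holds for every convex combination of these predictors.

**Discussion with the existing work.** Corollary 4(a) improves Corollaries 6 and 11 of [17] in $n$, $L$ and $d$ simultaneously. Its exponent was obtained in [18] for GD with smooth activations, with an additional factor $C^Ld$.

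By Theorem 7, no condition $m\ge C(L,d)N^\alpha$ with $\alpha<\alpha^*$ can replace the width conditions above. In particular, the exponent $2\beta$ of [13] fails for deep ReLU networks when $1/2\le\beta<1$. For $\gamma=1$ and fixed depth, the critical width of one-pass SGD is
$$n^{\max\{2\beta,\,4-2\beta\}/(2\beta+1)+o(1)} .$$

## 4 Proofs of the Main Results

Each proof chooses a number $R\ge1$ and sets
$$q=\frac{C_1L\Lambda R}{\sqrt m},\qquad s=qm,\qquad\varepsilon=q^2\sqrt m,\qquad\mu=C_2\sqrt\Lambda .$$
Here $C_2$ is a large absolute constant. The constant $C_1$ is large in terms of $C_2$, and is adjusted by a factor in $[1,2]$ to make $s$ an integer. Note that $qR\le\varepsilon$ and $\varepsilon^2\asymp L^4\Lambda^4R^4/m$. We always assume
$$qL^2\Lambda\le c, \tag{3}$$
which follows from $m\ge CL^6\Lambda^4R^2$ and implies $L\mu\sqrt q\le1/4$.

### 4.1 Proof for Concentration at Initialization

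For $1\le\ell<k\le L$, define
$$Q^{k\ell}(x)=(c_mW_0^k)D_0^{k-1}(c_mW_0^{k-1})\cdots D_0^{\ell+1}(c_mW_0^{\ell+1}).$$
Call an input $x$ *regular* if it has the following properties.

- **(R1)** $0.9\le\|h_0^\ell\|\le1.1$ for all $\ell<L$.
- **(R2)** In each layer, at most $s/2$ indices satisfy $|z_{0,r}^\ell|\le q/4$.
- **(R3)** Every $s\times s$ submatrix of every $Q^{k\ell}$ has operator norm at most $\mu\sqrt q$.
- **(R4)** $\rho_X\{x':|K^m(x,x')-K(x,x')|>q\}\le q^2$.

**Lemma 8.** For fixed $x$, (R1)–(R3) hold with probability at least $1-e^{-cs}$. For fixed $x,x'$,
$$\mathbb P\big(|K^m(x,x')-K(x,x')|>q\big)\le e^{-20\Lambda}.$$

*Proof.* Let $j<L$ and condition on the layers below $j$, with $h_0^{j-1}\ne0$. For a unit vector $v$ determined by these layers, $\|c_mD_0^jW_0^jv\|^2$ is an average of $m$ i.i.d. subexponential variables. Their mean is one, by the symmetry of each row under a change of sign. Bernstein's inequality bounds the probability of a deviation $t\le1$ by $2e^{-cmt^2}$. Taking $v$ parallel to $h_0^{j-1}$ and $t=c/L$ gives (R1). Each pre-activation then lies in $[-q/4,q/4]$ with conditional probability at most $q/4$, and Chernoff's bound gives (R2).

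Fix unit vectors $u,v$. By the same estimate, the factors of $Q^{k\ell}$ to the right of $c_mW_0^k$ map $v$ to a vector of norm at most $2$, except with probability $CLe^{-cm/L^2}$. Then $u^\top Q^{k\ell}v$ is conditionally a centered Gaussian of variance at most $16/m$, also when $k=L$. Its modulus exceeds $\mu\sqrt q/2$ with probability at most $2e^{-\mu^2s/128}$. Taking $1/4$-nets on all supports of size $s$ produces at most $(9m)^{2s}$ pairs $(u,v)$. A union bound and (3) give (R3).

For the kernel, let $\psi$ be the map $2\sin(\theta_\ell/2)\mapsto2\sin(\theta_{\ell+1}/2)$. At $\varrho=2\sin(\theta/2)$, the derivative of $\psi(\varrho)^2$ with respect to $\varrho^2$ is $1-\theta/\pi$. Hence $\psi^2$ is concave in $\varrho^2$. Since $\psi(0)=0$ and $\psi(2)^2=2$,
$$\max\{\tfrac12,1-\tfrac\theta\pi\}\,\varrho^2\le\psi(\varrho)^2\le\varrho^2,\qquad0\le\psi'\le1. \tag{4}$$

For unit vectors $v,v'$ at distance $\varrho$, the quantity $c_m^2\|\sigma(W_0^jv)-\sigma(W_0^jv')\|^2$ is an average of i.i.d. variables with mean $\psi(\varrho)^2$ and subexponential norm $O(\varrho^2)$. By (4), its square root is within $Ct$ of $\psi(\varrho)$, except with probability $2e^{-cmt^2}$.

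Let $\varrho_j$ be the distance between the normalizations of $h_0^j(x)$ and $h_0^j(x')$. Outside an event of probability $CLe^{-cmt^2}$, we obtain $|\varrho_j-\psi(\varrho_{j-1})|\le Ct$ for all $j<L$, and all the norms are $1+O(Lt)$. These errors add up, because $\psi$ is 1-Lipschitz. Angles in layer $L-1$ are at most $\pi/2$, so the angle there is $\theta_{L-1}+O(Lt)$. Finally,
$$K^m(x,x')=\langle h_0^{L-1}(x),h_0^{L-1}(x')\rangle\cdot\tfrac2m\operatorname{tr}\big(D_0^L(x)D_0^L(x')\big). \tag{5}$$
Apply Hoeffding's inequality to the trace and take $t=cq/L$, for which $mt^2\ge c^2C_1^2\Lambda^2$. ∎

### 4.2 Useful Lemmas

Let $\|v\|_{(s)}$ be the Euclidean norm of the $s$ entries of $v\in\mathbb R^m$ that are largest in modulus. Averaging over subsets gives $\|v\|\le q^{-1/2}\|v\|_{(s)}$. Under (R3), every $Q=Q^{k\ell}$ and its transpose therefore satisfy
$$\|Qv\|_{(s)}\le\mu\|v\|\ \text{ for all }v,\qquad\|Qv\|_{(s)}\le\mu\sqrt q\,\|v\|\ \text{ for $s$-sparse }v. \tag{6}$$
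Writing $w_r$ for the rows of $W^L$, define the convex set
$$\mathcal B=\Big\{W:\ \max_r\|\Delta w_r\|\le\frac q{50},\quad\|(\Delta W^1,\dots,\Delta W^{L-1})\|\le\frac{q\sqrt s}{50\mu\sqrt L}\Big\}.$$

**Lemma 9.** Let $x,x'$ satisfy (R1)–(R3), and let $W,W'\in\mathcal B$.

(a) Each $D^\ell$ differs from $D_0^\ell$ in at most $s$ entries, and $\|h^\ell-h_0^\ell\|\le q$.

(b) Each row of $\nabla_Lf_W(x)$ has norm at most $2/\sqrt m$, and $\|\nabla_{<L}f_W(x)\|\le10\mu\sqrt{Lq}$.

(c) $\langle\nabla_Lf_W(x),\nabla_Lf_{W'}(x')\rangle=K^m(x,x')+O(q)$.

(d) Both $f_W(x)$ and $\langle\nabla_Lf_W(x),\Delta W^L\rangle$ equal $\langle\Phi(x),\Delta W\rangle+O(\varepsilon)$.

*Proof.* (a) Put $\xi^\ell=\Delta W^\ell h^{\ell-1}$ and $\zeta^\ell=\sigma(z^\ell)-\sigma(z_0^\ell)-D_0^\ell\Delta z^\ell$. The vector $\zeta^\ell$ is supported on the changed masks, and $|\zeta_r^\ell|\le|\Delta z_r^\ell|$. Unrolling the forward pass gives
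$$\Delta z^k=\xi^k+\sum_{\ell<k}Q^{k\ell}(D_0^\ell\xi^\ell+\zeta^\ell). \tag{7}$$
We prove (a) together with $\|\Delta z^k\|_{(s)}\le0.16\,q\sqrt s$ by induction on $k$. The induction hypothesis gives $\|h^\ell\|\le2$ for $\ell<k$. By the definition of $\mathcal B$, both $\|\xi^k\|_{(s)}$ and $\mu\sum_{\ell<k}\|\xi^\ell\|$ are at most $0.04\,q\sqrt s$. Thus (6) yields
$$\|\Delta z^k\|_{(s)}\le(0.08+0.16L\mu\sqrt q)\,q\sqrt s\le0.16\,q\sqrt s .$$
If $s$ masks had changed, (R2) would force $\|\Delta z^k\|_{(s)}\ge q\sqrt{s/32}$, a contradiction. Also $\|h^k-h_0^k\|\le c_mq^{-1/2}\|\Delta z^k\|_{(s)}\le q$.

(b) The row bound follows from $\|h^{L-1}\|\le1.1+q$. For the lower layers, put
$$\chi^k=(D^k-D_0^k)u^k,\qquad o^\ell=c_m(\Delta W^{\ell+1})^\top D^{\ell+1}u^{\ell+1},\qquad o^L=0.$$
By (1), the backward pass unrolls to
$$u^\ell=o^\ell+\sum_{k>\ell}(Q^{k\ell})^\top(\chi^k+D_0^ko^k),\qquad\ell<L. \tag{8}$$
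Let $Z=\max_{\ell<L}\|u^\ell\|_{(s)}$. Then
$$\|\chi^L\|\le\sqrt{2q},\qquad\|\chi^k\|\le Z\ \ (k<L),\qquad\sum_\ell\|o^\ell\|\le q+qZ.$$
Applying (6) to (8) gives $Z\le\mu(q+qZ)+\mu\sqrt q(\sqrt{2q}+LZ)$, so $Z\le5\mu q$. Hence $\|u^\ell\|\le5\mu\sqrt q$ for $\ell<L$, which proves (b).

(c) The inner product has the form (5), and by (a) each factor changes by $O(q)$.

(d) Parts (a) and (b) give
$$|\langle\nabla_Lf_{W'}(x)-\nabla_Lf_{W_0}(x),\Delta W^L\rangle|\le c_m\tfrac q{50}(2s+mq)\le\varepsilon,\qquad|\langle\nabla_{<L}f_{W'}(x),\Delta W^{<L}\rangle|\le\varepsilon .$$
Along a segment in parameter space, $f$ is continuous. Apart from finitely many points, the masks are locally constant and $f$ is a polynomial. Therefore
$$f_{W'}(x)-f_W(x)=\int_0^1\langle\nabla f_{W+\theta(W'-W)}(x),W'-W\rangle\,d\theta. \tag{9}$$
Apply this to the segment from $W_0$ to $W$. ∎

Define the accumulated residual $M_t=\eta\sum_{j<t}\operatorname{avg}_{i\in I_j}|e_{j,i}|$. Our choice of $C_1$ ensures
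$$\frac{2R}{\sqrt m}\le\frac q{50},\qquad10\mu\sqrt{Lq}\,R\le\frac{q\sqrt s}{50\mu\sqrt L}. \tag{10}$$
If the training inputs satisfy (R1)–(R3), Lemma 9(b) and induction thus show that
$$M_t\le R\quad\Longrightarrow\quad W_0,\dots,W_t\in\mathcal B. \tag{11}$$

The next lemma replaces a covering of the sphere, and is the reason $d$ does not appear.

**Lemma 10.** With probability at least $1-e^{-5\Lambda}$ over the initialization,
$$\int_{\{x\text{ not regular}\}}\Big(n^2+\sup_{W\in\mathcal B}f_W(x)^2\Big)d\rho_X\le e^{-5\Lambda}. \tag{12}$$

*Proof.* By Lemma 8 and Markov's inequality, (R4) fails at a fixed $x$ with probability at most $me^{-20\Lambda}$. If (R1)–(R3) hold, then $|f_W(x)|\le C\sqrt m$ on $\mathcal B$ by Lemma 9(d). In all cases,
$$|f_W(x)|\le\sqrt m\,(1+c_m\|W_0^1x\|)\prod_{\ell\ge2}(1+c_m\|W_0^\ell\|_{op}),$$
and the right side has fourth moment at most $C^Lm^2$. By Cauchy–Schwarz, the integral has expectation at most $(n^2+m)(Cme^{-20\Lambda}+C^Le^{-cs})$. This is at most $e^{-10\Lambda}$ because $s\ge C_1L\Lambda\sqrt m$. Markov's inequality finishes the proof. ∎

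**Lemma 11.** Suppose $\varepsilon\le c$, $t\le T$, $W_0,\dots,W_{t-1}\in\mathcal B$, and the inputs used before time $t$ are regular. Then $\|\Delta W_t^L\|^2\le8\tau$ and $M_t\le4\tau$.

*Proof.* By Lemma 9(d), $\langle\nabla_Lf_j(x_i),\Delta W_j^L\rangle$ is within $2$ of $e_{j,i}$. Since $\|\nabla_Lf_j(x_i)\|\le2$ and $\eta\le1/5$,
$$\|\Delta W_{j+1}^L\|^2-\|\Delta W_j^L\|^2\le\eta\operatorname*{avg}_i\big(-2e_{j,i}^2+4|e_{j,i}|+4\eta e_{j,i}^2\big)\le\eta\operatorname*{avg}_i\big(8-\tfrac12e_{j,i}^2\big).$$
Sum over $j$ and apply Cauchy–Schwarz. ∎

We now connect the network with $K$. Define
$$k_t=-\eta\sum_{j<t}\operatorname*{avg}_{i\in I_j}e_{j,i}K_{x_i},\qquad H_j(x,x')=\langle\nabla f_j(x),\Phi(x')\rangle-K(x,x').$$
Then $\|k_t\|_\infty\le M_t$. For $W_t\in\mathcal B$ and regular $x'$, Lemma 9(d) gives
$$f_t(x')-k_t(x')=-\eta\sum_{j<t}\operatorname*{avg}_{i\in I_j}e_{j,i}H_j(x_i,x')+O(\varepsilon). \tag{13}$$
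For $W_j\in\mathcal B$ and regular $x,x'$, Lemma 9(c) and (R4) give
$$|H_j(x,x')|\le|K^m(x,x')-K(x,x')|+Cq,\qquad\|H_j(x,\cdot)\mathbb 1_{\rm reg}\|_\rho\le Cq. \tag{14}$$
The difference $d_t=k_t-g_t$ obeys the recursion of the next lemma, with $v_t=f_t-k_t$.

**Lemma 12.** Let $\pi$ be a probability measure on the sphere, $\tau\ge1$, $d_0=0$ and
$$d_{t+1}=d_t-\eta\int(d_t+v_t)(x)K_x\,d\pi_t(x).$$
Suppose either that $\pi_t=\pi$, or that $\pi_t$ is a point mass at a fresh draw from $\pi$ and $\eta(1+\log T)\le1/32$. If $v_t$ is determined by the past and $\mathbb E\|v_t\|_\pi^2\le v^2$, then
$$\mathbb E\big(\|d_t\|_\pi^2+\tau^{-1}\|d_t\|_K^2\big)\le Cv^2\log^2(e\tau)\qquad(t\le T).$$

*Proof.* Let $S:\mathcal H_K\to L^2(\pi)$ be the inclusion, $\Sigma=S^*S$ and $A=I-\eta\Sigma$. Then
$$d_t=-\eta\sum_{j<t}A^{t-1-j}(S^*v_j+\xi_j).$$
The $\xi_j$ vanish in the first case. In the second, they are martingale differences with $\mathbb E\|\xi_j\|_K^2\le\mathbb E\|d_j+v_j\|_\pi^2$.

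Both $\|(\Sigma+\tau^{-1})^{1/2}A^jS^*\|_{op}$ and $\|(\Sigma+\tau^{-1})^{1/2}A^j\|_{op}^2$ are at most
$$b_j:=\tau^{-1}+\min\{1,(e\eta j)^{-1}\},\qquad\text{and}\qquad\eta\sum_{j<T}b_j\le2\log(e\tau). \tag{15}$$
Let $X^2$ be the maximum over $t$ of the quantity to be bounded. Orthogonality of martingale differences gives
$$X\le2v\log(e\tau)+\sqrt{2\eta\log(e\tau)}\,(X+v).$$
The last term is absent in the first case, and is at most $(X+v)/4$ in the second. ∎

### 4.3 Proofs for Gradient Descent and Stochastic Gradient Descent

Write $\|\cdot\|_n$ for the empirical $L^2$ norm. By [4, Lemma 3], if $\tau^{-1}\ge\frac9n\log\frac{8n}\delta$, then with probability at least $1-\delta/8$,
$$\|g\|_\rho^2\le2(\|g\|_n^2+\tau^{-1}\|g\|_K^2)\qquad\text{for all }g\in\mathcal H_K. \tag{16}$$

*Proof of Proposition 1.* Take $R=4\tau$. The width condition gives (3) and $\varepsilon\le c$. By Lemmas 8 and 10, with probability at least $1-\delta/4$ both (12) and (16) hold, all training inputs are regular, and $|K^m-K|\le q$ on all training pairs.

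On this event, Lemma 11 and (11) show inductively that $M_t\le R$ and $W_t\in\mathcal B$ for all $t\le T$ and all index sequences. By (12)–(14) and $qR\le\varepsilon$,
$$\max_i|(f_t-k_t)(x_i)|+\|f_t-k_t\|_\rho\le C\varepsilon .$$
Lemma 12 for the empirical measure, followed by (16), gives $\mathbb E_{\mathcal A}\|k_T-g_T\|_\rho^2\lesssim\varepsilon^2\Lambda^2$. Finally, $\varepsilon^2\Lambda^2\asymp L^4\Lambda^6\tau^4/m$. ∎

*Proof of Corollary 4.* Part (a) follows from Theorem 3, since $\tau^{1-2\beta}\le\tau^\gamma$ and $N^\gamma/n=N^{-2\beta}$.

For (b), put $b=\min\{\beta,1\}$ and $\theta=1+\eta t\le2n$. Cutting the spectrum of $\mathbf L$ at $1/\theta$ gives $f_\rho=\mathbf Lu+w$ with $\|u\|_\rho\le B\theta^{1-b}$ and $\|w\|_\rho\le B\theta^{-b}$.

Let $\hat S:\mathcal H_K\to(\mathbb R^n,\|\cdot\|_n)$ be the sampling operator and $G=(I-\eta\hat S\hat S^*)^t$. Then $y-\hat Sg_t=Gy$. We have $\|G\|_{op}\le1$ and
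$$\|G\hat S\hat S^*\|_{op}\le\theta^{-1},\qquad\|G\hat S\|_{op}\le\theta^{-1/2},\qquad\mathbb E\|\mathbf Lu-\hat S^*u\|_K^2\le\|u\|_\rho^2/n.$$
Write the label vector as $\hat S\hat S^*u+\hat S(\mathbf Lu-\hat S^*u)+w+(y-f_\rho)$. These bounds give
$$\mathbb E\|g_t-y\|_n\lesssim(1+\eta t)^{-b}+\sqrt{v_\rho}.$$

Take $R=C\delta^{-1}\Lambda(N^{1-b}+\sqrt{v_\rho}N)$. By Markov's inequality, $\eta\sum_{t<T}\|g_t-y\|_n\le R/2$ with probability at least $1-\delta/4$. Since $4-4b+2\beta=\alpha^*$, the width condition gives (3) and $\varepsilon\Lambda\le cN^{-\beta}$.

Work also on the event of the preceding proof, for this $R$. If $M_t\le R$, that proof gives $\|f_j-g_j\|_n\le C\varepsilon\Lambda$ for $j\le t$. Hence $M_{t+1}\le R/2+C\tau\varepsilon\Lambda\le R$. By induction $M_T\le R$, and as before $\|f_T-g_T\|_\rho\lesssim\varepsilon\Lambda\le N^{-\beta}$. Now apply Proposition 2. ∎

### 4.4 Proofs for One-Pass Stochastic Gradient Descent

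*Proof of Proposition 5.* Use the notation of Lemma 12 with $\pi=\rho_X$. By linearity $g_t=g_t'+g_t''$, where $g'$ is trained on the labels $f_\rho(x_i)$ and $g''$ on the labels $y_i-f_\rho(x_i)$. Each part equals its mean minus $\eta\sum_{j<t}A^{t-1-j}\xi_j$, with martingale differences $\xi_j'$ and $\xi_j''$ respectively.

The noise part has mean zero. Since $K_x\otimes K_x$ is a projection, the bound $\mathbb E\,g_t''\otimes g_t''\preceq\eta I$ implies
$$\mathbb E\,g_{t+1}''\otimes g_{t+1}''\preceq\eta\big(I-(2\eta-\eta^2)\Sigma\big)+\eta^2\Sigma\preceq\eta I .$$
Thus $\mathbb Eg_t''(x)^2\le\eta$ for all $t$ and $x$, and $\mathbb E\,\xi_t''\otimes\xi_t''\preceq2\Sigma$.

Let $V_t=\mathbb E\|g_t'-f_\rho\|_\rho^2$. We have $\mathbb E\|\xi_t'\|_K^2\le V_t$ and $f_\rho-\mathbb Eg_t'=(I-\eta\mathbf L)^tf_\rho$. Therefore
$$V_t\le C(1+\eta t)^{-2\beta}+\eta^2\sum_{j<t}b_{t-1-j}V_j. \tag{17}$$
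By (15), $\eta^2\sum_jb_j\le2\eta\log(eN)\le1/2$. Taking maxima in (17) gives $V_t\le C$, and substituting this back proves the first claim. Summing (17) gives $\eta\sum_{t<n}V_t\lesssim N^\gamma$, because $2\beta+\gamma>1$.

In the tail average, the coefficient of $-\eta\xi_j$ is a function of $\Sigma$ lying between $0$ and $3(I+N\Sigma)^{-1}$. Hence
$$\mathbb E\|\bar g-f_\rho\|_\rho^2\lesssim N^{-2\beta}+n\eta^2\operatorname{tr}\big(\Sigma^2(I+N\Sigma)^{-2}\big)+\frac{\eta^2}N\sum_{j<n}V_j\lesssim N^{-2\beta}+\frac{N^\gamma}n=2N^{-2\beta}.$$

If $\gamma=1$, then $\eta=N^{-2\beta}$. Splitting (17) at $j=n/2$ gives
$$V_n\lesssim N^{-2\beta}+\eta+\eta\log(eN)\max_{j>n/2}V_j\lesssim N^{-2\beta}.\qquad∎$$

*Proof of Theorem 6.* Take $R=C\delta^{-1}\Lambda(1+N\sqrt\eta)$. Since $(N\sqrt\eta)^4=N^{6-4\beta-2\gamma}$, the width condition gives (3) and $\varepsilon\Lambda\le cN^{-\beta}$. Condition on an initialization satisfying (12).

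Consider the following $m+2$ maps $G_t(x)$, each with values in a Hilbert space:
$$\tfrac{\sqrt m}2\nabla_{w_r}f_t(x)\ \ (1\le r\le m),\qquad\frac{\nabla_{<L}f_t(x)}{10\mu\sqrt{Lq}},\qquad\frac{H_t(x,\cdot)\mathbb 1_{\rm reg}}{Cq}\in L^2(\rho_X).$$
Each has norm at most one if $W_t\in\mathcal B$ and $x$ is regular. Write $e_t=e_{t,t}$. Let $\Omega_t$ be the event that $x_0,\dots,x_{t-1}$ are regular and that
$$\Big\|\eta\sum_{i<j}e_iG_i(x_i)\Big\|\le R\quad\text{for all }j\le t\text{ and all }m+2\text{ maps}.$$
These events decrease, and $\Omega_t$ is determined by the first $t$ samples.

On $\Omega_t$, (10) gives $W_0,\dots,W_t\in\mathcal B$. Lemmas 9 and 11 then give $|f_t|\le C\sqrt N$ at regular inputs, and (12)–(13) give $\|f_t-k_t\|_\rho\le C\varepsilon$. Apply Lemma 12 with $\pi=\rho_X$ and $v_t=(f_t-k_t)\mathbb 1_{\Omega_t}$. Its solution equals $k_t-g_t$ on $\Omega_t$, so
$$\mathbb E\big[\|f_t-g_t\|_\rho^2\mathbb 1_{\Omega_t}\big]\lesssim\varepsilon^2\Lambda^2\le N^{-2\beta}. \tag{18}$$

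It remains to show that $\Omega_n$ is likely. For each map put $X_t=\eta e_tG_t(x_t)\mathbb 1_{\Omega_t}\mathbb 1_{\rm reg}(x_t)$. The label noise is conditionally centered, so the conditional mean of $X_t$ has norm at most $\eta\|f_t-f_\rho\|_\rho\mathbb 1_{\Omega_t}$. By (18), Proposition 5 and $N^{-\beta}\le\sqrt\eta$,
$$\mathbb E\sum_{t<n}\eta\|f_t-f_\rho\|_\rho\mathbb 1_{\Omega_t}\lesssim\Lambda(1+N\sqrt\eta).$$
This sum is therefore at most $R/2$ with probability at least $1-\delta/8$.

We also have $\|X_t\|\le C\eta\sqrt N$. A Hilbert space martingale with $n$ increments bounded by $b$ has maximal norm above $u$ with probability at most $2e^{-u^2/(2nb^2)}$ [15, Theorem 3.5]. Here $nb^2\lesssim\eta N^2$. So with probability at least $1-\delta/8$, the centered partial sums stay below $R/2$ for all $m+2$ maps.

By (12), all inputs are regular with probability at least $1-\delta/8$. On the intersection of these three events, $\Omega_t$ implies $\Omega_{t+1}$ for every $t$. Thus $\mathbb P(\Omega_n)\ge1-3\delta/8$.

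Now (18), Proposition 5 and Markov's inequality prove the claims for $\bar f$ and $f_n$. On $\Omega_n$ we have $\overline W\in\mathcal B$, so $\|f_{\overline W}-\bar f\|_\rho\le C\varepsilon$ by Lemma 9(d) and (12). ∎

### 4.5 Proof of the Lower Bound

In this subsection $\delta=1/n$. Constants may depend on all fixed parameters, including $L$, and $\widetilde O$ also hides powers of $\log n$. The distribution is supported on two inputs $x,x'$ at distance $\kappa$. We will choose $\kappa$, $R$ and $p=N^{-\nu_0}$, with $\nu_0>0$, so that
$$q^{1/3}+\kappa/q+1/s\le p^2. \tag{19}$$
In particular (3) holds for large $n$. By (4), $K(x,x')=1-(1+o(1))\kappa/\pi$.

Write $\phi^\ell=z^\ell(x')-z^\ell(x)$, and abbreviate
$$z_r=z_{0,r}^L(x),\qquad\phi_r=\phi_{0,r}^L,\qquad h=h_0^{L-1}(x),\qquad h'=h_0^{L-1}(x').$$
The following hold with probability tending to one.

- **(I1)** Both inputs satisfy (R1)–(R3), $K^m=1+O(q)$ on $\{x,x'\}^2$, and $c_m\|W_0^\ell\|_{op}\le C$ for $\ell\ge2$.
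- **(I2)** $\|h\|=1+\widetilde O(q)$, $\|h'-h\|=(1+o(1))\kappa$, $\langle h,h'-h\rangle=\widetilde O(\kappa q)$, and $\|\phi_0^\ell\|_\infty=\widetilde O(\kappa)$ for all $\ell$.
- **(I3)** Each of the finitely many deterministic intervals used below, of length $l\ge pq$, contains $O(ml)$ of the $z_r$.
- **(I4)** For $\bar x,\tilde x\in\{x,x'\}$ and $\ell<L$, let $J=Q^{L\ell}(\bar x)D_0^\ell(\bar x)D_0^\ell(\tilde x)Q^{L\ell}(\tilde x)^\top$. Then $\|J_{U,U'}\|_{op}=\widetilde O(\sqrt q)$ whenever $|U|,|U'|\le s$ and no pair of twins meets both $U$ and $U'$.

Property (I1) follows from Lemma 8 and the standard bound on the norm of a Gaussian matrix. Property (I3) follows from Chernoff's bound.

For (I2), apply Bernstein's inequality as in Lemma 8. Each layer multiplies the squared norms of the two outputs by $1+\widetilde O(m^{-1/2})$, and their squared distance by $1+o(1)$. The difference of their squared norms is preserved in conditional mean, with summands of subexponential norm $O(\kappa)$. It therefore changes by $\widetilde O(\kappa/\sqrt m)$. This proves the first three assertions, and Gaussian tails give the fourth.

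For (I4), condition on the lower layers and on the rows of $W_0^L$ indexed by $U'$. For unit $u,v$ supported on $U,U'$, the variable $u^\top Jv$ is a centered Gaussian. Its variance is $O(1/m)$ when the conditioned matrices obey the bounds of (I1). The net argument of Lemma 8 then applies.

Let $F_t$ be the union of all pairs of twins in which some member $r$ has had a mask different from $\mathbb 1\{z_r\ge0\}$, at $x$ or $x'$, at some time $j\le t$. Put $F_{-1}=\emptyset$ and
$$P_t=-\eta\sum_{j<t}\operatorname*{avg}_{i\in I_j}e_{j,i}.$$

**Lemma 13.** Assume (19), (I1)–(I4) and $M_t\le R$.

(a) For $j<t$, $f_{j+1}(x)=f_j(x)-\eta\operatorname{avg}_i(1+\widetilde O(q))e_{j,i}$. Hence $P_j=f_j(x)+\widetilde O(qR)$ for $j\le t$.

(b) There is a union $X$ of pairs of twins, with $|X|\le ps$, such that every $r\notin X$ that first enters $F_j$ at a time $j\le t$ satisfies
$$-pq\le z_r\le c_m|P_j|+pq .$$
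In particular $|F_t|=O(s)$.

(c) With $z_{t,r}=z_{t,r}^L(x)$,
$$f_t(x')-f_t(x)=c_m\sum_{r\in F_t}a_r\big[\sigma(z_{t,r}+\phi_r)-\sigma(z_{t,r})\big]+\widetilde O(\kappa R\sqrt q).$$
Any $O(ps)$ indices contribute $\widetilde O(p\kappa R)$ to the right side.

*Proof.* By (11), the iterates lie in $\mathcal B$. Part (a) follows from (9), Lemma 9(b,c) and (I1).

(b) Fix $\bar x\in\{x,x'\}$ and a step $j<t$. Let $\partial$ denote the increment over this step, evaluated at $\bar x$, and let $\eta_j=M_{j+1}-M_j$. We claim that
$$\big\|\mathbb 1_{F_j^c}\,W_0^L\,\partial h^{L-1}\big\|_{(s)}=\widetilde O(\eta_jq). \tag{20}$$
By Lemma 9(b) and (I1), $\|\partial W^\ell\|$ and $\|\partial z^\ell\|$ are $\widetilde O(\eta_j\sqrt q)$ for $\ell<L$. As in (7),
$$W_0^L\partial h^{L-1}=\sum_{\ell<L}Q^{L\ell}\big(D_0^\ell\,\partial W^\ell h_{j+1}^{\ell-1}+D_0^\ell\,\Delta W_j^\ell\,\partial h^{\ell-1}+\zeta^\ell\big),$$
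where $\zeta^\ell$ is $2s$-sparse and $\|\zeta^\ell\|\le\|\partial z^\ell\|$. The third terms satisfy the bound in (20) by (6). So do the second terms, since $\|\Delta W_j^\ell\|\le q\sqrt m$ and $\|Q^{L\ell}\|_{op}=O(1)$.

In the first terms, $\partial W^\ell h_{j+1}^{\ell-1}$ is a combination of the vectors $D^\ell u^\ell$ at $x$ and $x'$, with coefficients $O(\eta_j)$. By (8) and the estimates following it,
$$D^\ell u^\ell=D_0^\ell(Q^{L\ell})^\top\chi^L+\widetilde O(q)$$
in Euclidean norm. The vector $\chi^L$ is $s$-sparse, is supported in $F_j$, and has norm at most $\sqrt{2q}$. Now (I4) proves (20).

Define
$$Y_r=\sum_{j<t}\sum_{\bar x}\mathbb 1\{r\notin F_j\}\,|(W_0^L\partial h^{L-1})_r|,\qquad X=\{r:Y_r>pq/2\}.$$
Twins have the same $Y_r$. By (20), $\|Y\|_{(s)}=\widetilde O(qR)=\widetilde O(q^{3/2}\sqrt s)$. If $|X|>ps$, this norm would be at least $p^{3/2}q\sqrt s/2$, contradicting $\sqrt q\le p^3$.

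Let $r\notin X\cup F_{j-1}$. Its pre-activation at time $j$ is
$$z_{0,r}^L(\bar x)+\langle\Delta w_r,h_j^{L-1}(\bar x)\rangle+\big(W_0^L(h_j^{L-1}(\bar x)-h_0^{L-1}(\bar x))\big)_r .$$
The first term is $z_r+\widetilde O(\kappa)$. The second is $c_ma_r\mathbb 1\{z_r\ge0\}P_j+\widetilde O(q^2)$, because the mask of $r$ has not yet changed. The third has modulus at most $Y_r\le pq/2$. So the pre-activation is within $pq$ of $z_r+c_ma_r\mathbb 1\{z_r\ge0\}P_j$, and a mask can change only in the stated range. Since $c_m|P_j|\le c_mR\le q$, (I3) gives $|F_t|=O(s)$.

(c) Evaluate at $W_t$, taking $D_0^\ell$ and $Q^{k\ell}$ at $x$. Write
$$\sigma(z^\ell(x'))-\sigma(z^\ell(x))=D_0^\ell\phi^\ell+\zeta^\ell,$$
and define $\zeta_0^\ell$ likewise at $W_0$. By Lemma 9(a), (R2) and (I2), these vectors are $3s$-sparse. They are bounded entrywise by $|\phi^\ell|$ and $|\phi_0^\ell|$. With $\xi^\ell=\Delta W^\ell(h^{\ell-1}(x')-h^{\ell-1}(x))$,
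$$\phi^k-\phi_0^k=\xi^k+\sum_{\ell<k}Q^{k\ell}(D_0^\ell\xi^\ell+\zeta^\ell-\zeta_0^\ell).$$
Induction on $k$, using (6) and (I2), gives
$$\|\xi^k\|+\|\phi^k-\phi_0^k\|_{(s)}=\widetilde O(\kappa\sqrt{qs}),\qquad\|\zeta^k\|+\|\zeta_0^k\|+\|\phi^k-\phi_0^k\|=\widetilde O(\kappa\sqrt s).$$
Consequently $v:=h^{L-1}(x')-h^{L-1}(x)=h'-h+\widetilde O(\kappa\sqrt q)$.

Each $\Delta w_r$ is a combination of vectors $h+\widetilde O(q)$, with total absolute weight at most $c_mR$. By (I2), $\langle\Delta w_r,v\rangle=\widetilde O(c_mR\kappa\sqrt q)$.

An index $r\notin F_t$ contributes $c_ma_r\mathbb 1\{z_r\ge0\}\langle w_{0,r}+\Delta w_r,v\rangle$ to $f_t(x')-f_t(x)$. The terms with $w_{0,r}$ cancel between twins, and the others sum to $\widetilde O(\kappa R\sqrt q)$. On $F_t$, replacing $\phi^L$ by $\phi_0^L$ costs $\widetilde O(c_m\sqrt s\cdot\kappa\sqrt{qs})=\widetilde O(\kappa R\sqrt q)$. The last assertion follows from $|\phi_r|=\widetilde O(\kappa)$ and $c_ms=\widetilde O(R)$. ∎

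*Proof of Theorem 7.* For a two-point marginal, the effective dimension is at most $\min\{2,1/\lambda\}\le2\lambda^{-\gamma}$. This gives Assumption 1. All times below satisfy $\eta t\le C_0N$.

**Case $\beta\le1$.** Let $\kappa=N^{\nu-1}$. Give the two inputs equal masses and labels $\pm A$. The target is an eigenfunction of $\mathbf L$ with eigenvalue $\lambda_2=(1-K(x,x'))/2\asymp\kappa$. So $A=\min\{1,B\}\lambda_2^\beta$ satisfies Assumption 2.

Take $R=4C_0NA$, which gives $q=N^{1-\beta+\beta\nu-\alpha/2+o(1)}$. At $\nu=0$, the range of $\alpha$ makes $q$, $\kappa/q$ and $1/s$ negative powers of $N$. We can therefore fix $0<\nu<\nu_0$ such that (19) and $R\ge1$ hold for large $n$.

We show by induction that
$$|f_t(x)|\le2A,\qquad|f_t(x')-f_t(x)|\le A. \tag{21}$$
Suppose this holds before time $t$. All earlier residuals are at most $4A$ in modulus, so $M_t\le R$. By Lemma 13(a), $f_t(x)$ is a convex combination of $f_{t-1}(x)$ and the numbers $f_{t-1}(x)-e_{t-1,i}\in[-2A,2A]$. This gives the first bound.

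Next, $c_m|P_j|=\widetilde O(q/N+q^2)\le pq$ for $j\le t$. Lemma 13(b) and (I3) give $|F_t|=O(ps)$. By Lemma 13(c),
$$|f_t(x')-f_t(x)|=\widetilde O(p\kappa R)=\widetilde O(AN^{\nu-\nu_0})\le A .$$
This proves (21). The labels differ by $2A$, so $\mathcal E(f_t)\ge A^2/8\asymp N^{-2\beta+2\beta\nu}$.

**Case $\beta>1$.** Let $\kappa=N^{-\nu}/\sqrt m$, where $\nu>0$ and $\alpha+2\nu<2\beta$. Give $x$ and $x'$ the masses $7/8$ and $1/8$. Let $f_\rho$ be the top eigenfunction of $\mathbf L$, scaled so that $f_\rho(x)=A:=\min\{1,B\}/2$. Its eigenvalue $\lambda_1$ tends to one. Subtracting the two eigenvalue equations gives
$$f_\rho(x')-f_\rho(x)=\frac{1-K(x,x')}{\lambda_1}\cdot\frac{f_\rho(x')-7f_\rho(x)}8=-\Big(\frac34+o(1)\Big)\frac{A\kappa}\pi. \tag{22}$$
In particular Assumption 2 holds for large $n$. Take $R=3$, and $\nu_0$ so small that (19) and $N\kappa\le p^2$ hold.

With $\vartheta=2\kappa/\sqrt p$, we show by induction that
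$$|f_t(x')-f_t(x)|\le\vartheta/2,\qquad-\vartheta\le A-f_t(x)\le A(1-\eta/2)^t+\vartheta. \tag{23}$$
Suppose this holds for $j<t$. Then $e_{j,i}$ is within $\vartheta$ of $f_j(x)-A$, so
$$-A(1-\eta/2)^j-2\vartheta\le e_{j,i}\le2\vartheta .$$
Hence $M_t\le2A+2C_0N\vartheta\le R$, and positive residuals contribute only $O(N\vartheta)=O(p^{3/2})$ to $M_t$. Lemma 13(a) gives the second bound in (23). Lemma 13(b,c) gives $|f_t(x')-f_t(x)|=\widetilde O(\kappa)$, which proves the first.

It follows that $|P_j|\le A+p$ for $j\le t$. By Lemma 13(b) and (I3), all but $O(ps)$ indices of $F_t$ lie outside $X$ and satisfy $2pq\le z_r\le c_mA$. Take such a pair of twins $r,r'$, with $a_r=1$. At its entry time $j$ we have $|P_j|\ge pq/c_m\ge p$.

The twins start from the same row. Each training residual $e$ contributes to $z_{t,r}-z_{t,r'}$ its weight in the update times
$$-c_m\,e\,(D_r^L+D_{r'}^L)(1+o(1)).$$
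Before time $j$ both masks equal one, and the negative residuals have total weighted size at least $p-O(p^{3/2})$. The positive residuals have total weighted size $O(p^{3/2})$ over the whole run. Therefore $z_{t,r}\ge z_{t,r'}$.

The function $z\mapsto\sigma(z+\phi_r)-\sigma(z)$ is nondecreasing if $\phi_r\ge0$, and takes values in $[\phi_r,0]$ otherwise. So the pair contributes at least $-c_m\sigma(-\phi_r)$ in Lemma 13(c), and
$$f_t(x')-f_t(x)\ge-c_m\sum_{r\le m/2}\mathbb 1\{0\le z_r\le c_mA\}\,\sigma(-\phi_r)-\widetilde O(p\kappa).$$

This sum depends only on the initialization. Given the lower layers, the pairs $(z_r,\phi_r/\kappa)$ are i.i.d. centered Gaussian vectors with covariance $I+o(1)$, by (I2). Including the factor $c_m$, the sum has mean
$$(1+o(1))\,c_m\cdot\frac m2\cdot\frac{c_mA}{\sqrt{2\pi}}\cdot\frac\kappa{\sqrt{2\pi}}=\Big(\frac12+o(1)\Big)\frac{A\kappa}\pi$$
and variance $O(c_m\kappa^2)$. By Chebyshev's inequality, with probability tending to one,
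$$f_t(x')-f_t(x)\ge-\Big(\frac12+o(1)\Big)\frac{A\kappa}\pi \tag{24}$$
for all runs and times considered. Comparison with (22) gives $\mathcal E(f_t)\gtrsim\kappa^2\asymp N^{-\alpha-2\nu}$, and $\alpha+2\nu<2\beta$.

Both (21) and (24) are preserved under convex combinations, which completes the proof. ∎

## 5 Discussion on the Remaining Gaps

The bounds do not match in two regimes.

- For SGD with replacement, and for GD with label noise of constant size, the critical exponent lies between $\alpha^*$ and $2\beta+4$. Reusing a sample makes its activation pattern depend on its own noise, so the martingale argument does not apply.
- For one-pass SGD with $\gamma<1$ and $2\beta+\gamma<3$, the two exponents differ by at most $2(1-\gamma)$.

Theorem 7 is a worst-case statement. Its distribution depends on $n$, and it concerns the training horizon $O(N)$ used here and in [17]. We do not claim that the factor $L^6$ is optimal, nor the polynomial dependence on $1/\delta$ in Corollary 4(b) and Theorem 6.

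## 6 Conclusion

Deep ReLU networks trained by GD or SGD attain the kernel rate at a dimension-free width whose exponent is one third of that in [17]. The exponent $\max\{2\beta,4-2\beta\}$ is necessary at every fixed depth. One-pass SGD attains it throughout the capacity-independent setting, and GD attains it when the noise is small. Whether GD attains it at every noise level remains open.
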